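# A Balanced Implicit Method for Triple and Multiple Hierarchical Variational Inequalities with at Most One Degenerate Level at Each Scale

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a finite hierarchy of monotone variational inequalities in a real Hilbert space. The top operator is strongly monotone. The lowest level consists of a system of variational inequalities, an asymptotically nonexpansive mapping and countably many continuous pseudocontractions. We give an implicit method that converges strongly to a feasible point whenever the problem is solvable. The limit is the hierarchical solution if, at each scale, at most one level misses a prescribed regularization accuracy. On a bounded domain with bounded operators, suitable weights ensure this when all levels but one obey a prescribed error bound. The exceptional level may be the lowest, need not be known, and may change with the scale. The result covers every instance to which the convergence theorem of Ceng and Yuan applies. For methods that inspect finitely many pseudocontractions at each step, one exception is optimal: if $r$ levels, including the lowest, are unrestricted, exactly $r$ successive limits are needed.

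**Keywords:** triple hierarchical variational inequality; implicit method; balancing principle; error bound; asymptotically nonexpansive mapping; pseudocontractive mapping; strong convergence

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $P_K$ for the projection onto a closed convex set $K$, $d(x,K)$ for the distance to it, and $\mathbb B(u,\varepsilon)$ for a closed ball. A mapping $T:C\to C$ is *asymptotically nonexpansive* [2] if there are numbers $0\le\theta_n\to0$ with

$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|\qquad(x,y\in C,\ n\ge1).\tag{1}$$

An operator $A:C\to H$ is *monotone*, *$\eta$-strongly monotone* or *$\alpha$-inverse-strongly monotone* if $\langle Ax-Ay,x-y\rangle$ is at least $0$, $\eta\|x-y\|^2$ or $\alpha\|Ax-Ay\|^2$, respectively, where $\eta,\alpha>0$. A mapping $S$ is *pseudocontractive* if $I-S$ is monotone. For $K\subset C$, put

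$$\mathrm{VI}(K,A)=\{x\in K:\langle Ax,y-x\rangle\ge0\text{ for all }y\in K\}.$$

Given $B_1,B_2:C\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities asks for $x,y\in C$ such that

$$\langle\mu_1B_1y+x-y,u-x\rangle\ge0,\qquad\langle\mu_2B_2x+y-x,u-y\rangle\ge0\qquad(u\in C).\tag{2}$$

Its first components $x$ are the fixed points of $G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$ [3]. For pseudocontractions $S_0,S_1,\dots$ of $C$, let

$$\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(G)\cap\bigcap_{i\ge0}\mathrm{Fix}(S_i).\tag{3}$$

The triple hierarchical problem, which goes back to Iiduka [4], is to find $x^*\in\mathrm{VI}(\mathrm{VI}(\Omega,A_1),A_2)$, with $A_1$ monotone and $A_2$ strongly monotone.

Ceng and Yuan [1] treated the set (3) by an implicit Mann viscosity scheme. From an iterate $\xi_n$ they form a point $\zeta_n$, using $S_n$, $G$ and a step of size $\delta_n\le\alpha_n$ along $A_1$. They then set

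$$\xi_{n+1}=\beta_nf(\zeta_n)+(1-\beta_n)P_C(I-\alpha_n\mu A_2)T^n\zeta_n,\tag{4}$$

where $f$ is a contraction. Their Theorem 1 gives $\xi_n\to x^*$ under assumptions that include two conditions on the run itself:

$$\|\xi_n-\zeta_n\|=o(\delta_n),\qquad\sum_n\|T^{n+1}\zeta_n-T^n\zeta_n\|<\infty.$$

We shall see that these assumptions force $x^*\in\mathrm{VI}(\mathrm{Fix}(T),A_2)$, so they can hold only when the middle level is redundant.

Another line of work imposes regularity on the lowest level; see Cabot [5] and Attouch and Czarnecki [6]. In finite dimensions, Shafiei, Kungurtsev and Marecek [7] obtain trilevel convergence under error bounds, or when the lower layers share a minimizer. They also show that a middle layer of negligible weight is ignored in the limit. Boţ, Chenchene, Csetnek and Hulett [8] prove weak convergence of averages for two monotone levels under an Attouch–Czarnecki condition on the lower one. Gap estimates for such problems are given in [9].

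The aim of this paper is to show that the regularity need not be located at the lowest level, or at any fixed level. Theorem 1 permits one degenerate level at each scale, in a hierarchy of any finite depth. For the triple problem on a bounded domain, a single method therefore converges if either the constraints or the middle level obey a prescribed error bound, without being told which (Corollary 1). We also drop the asymptotic regularity of $T$, the inverse-strong monotonicity of $A_1$, and the Lipschitz and summability conditions on $\{S_i\}$ used in [1]. Theorem 2 determines what happens with more unrestricted levels.

The method combines Browder's regularization [10] with a comparison of regularized solutions in the spirit of Lepskii's balancing principle [11,12]. Its new feature is that an observed failure at one level is used to justify a correction at a higher level. It is more expensive than (4), and we claim no rate of convergence.

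## 2. Preliminaries

In this section $T$ satisfies (1), each $S_i:C\to C$ is a continuous pseudocontraction, and $\Omega\ne\emptyset$. The operators $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly monotone, with $\mu_1\le2\alpha$ and $\mu_2\le2\beta$. Then $G$ is nonexpansive [1, Lemma 6].

**Lemma 1** ([13, Chapter III]). *Let $K$ be nonempty, closed and convex, and let $A:K\to H$ be continuous and monotone. Then*

$$\mathrm{VI}(K,A)=\{x\in K:\langle Ay,y-x\rangle\ge0\text{ for all }y\in K\}.$$

*This set is closed and convex. It is a singleton if $A$ is strongly monotone.*

**Lemma 2.** *For each $x\in C$, the equation $u=(x+S_iu)/2$ has a unique solution $u=J_ix\in C$. The mapping $J_i$ is firmly nonexpansive, and $\mathrm{Fix}(J_i)=\mathrm{Fix}(S_i)$.*

**Proof.** The right-hand side is a continuous strong pseudocontraction of $C$ into itself, so it has a unique fixed point [14]. For $u=J_ix$ and $u'=J_ix'$,

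$$\langle x-x',u-u'\rangle=2\|u-u'\|^2-\langle S_iu-S_iu',u-u'\rangle\ge\|u-u'\|^2.$$

The last assertion follows from the equation. □

The next fact is well known. We include the proof because $C$ may be unbounded.

**Lemma 3.** *The set $\mathrm{Fix}(T)$ is closed and convex. If $u_n\in C$, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $Tu=u$.*

**Proof.** Since $T$ is Lipschitz, $u_n-T^su_n\to0$ for each $s$. With $R=\limsup_n\|u_n-u\|^2$, we get

$$R+\|u-T^su\|^2=\limsup_n\|u_n-T^su\|^2\le(1+\theta_s)^2R.$$

Thus $T^su\to u$, and continuity gives $Tu=u$.

If $u=tp+(1-t)q$ with $p,q\in\mathrm{Fix}(T)$ and $t\in[0,1]$, then

$$\begin{aligned}\|T^su-u\|^2&=t\|T^su-p\|^2+(1-t)\|T^su-q\|^2-t(1-t)\|p-q\|^2\\&\le((1+\theta_s)^2-1)\,t(1-t)\|p-q\|^2\to0.\end{aligned}$$

Again $Tu=u$. Closedness follows from continuity. □

We measure infeasibility by

$$\rho_0(x)=\|x-Tx\|^2+\|x-Gx\|^2+\sum_{i\ge0}2^{-i}\|x-J_ix\|^2.\tag{5}$$

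The series converges, because firm nonexpansiveness gives $\|x-J_ix\|\le\|x-p\|$ for $p\in\Omega$. Lemma 3 also applies to $G$ and $J_i$. Hence $\Omega$ is closed and convex, and it contains every weak cluster point of a sequence along which $\rho_0\to0$.

For $N\ge1$, define

$$L_N=(I-T^N)+(I-T^{N+1})+(I-G)+\sum_{i=0}^N2^{-i}(I-J_i),$$

$$\vartheta_N=\tfrac12\big[(1+\theta_N)^2+(1+\theta_{N+1})^2\big]-1+2^{-N},\qquad c_0=1+(1+\theta_1)^2.$$

Note that $\vartheta_N\to0$.

**Lemma 4.** *For $x,y\in C$ and $p\in\Omega$,*

$$\langle L_Nx-L_Ny,x-y\rangle\ge-\vartheta_N\|x-y\|^2,\tag{6}$$

$$\langle L_Nx,x-p\rangle\ge\frac{\rho_0(x)}{2c_0}-\vartheta_N\|x-p\|^2.\tag{7}$$

**Proof.** Inequality (6) follows from (1) and the nonexpansiveness of $G$ and $J_i$.

If $U$ is $(1+\theta)$-Lipschitz and $Up=p$, then

$$2\langle x-Ux,x-p\rangle\ge\|x-Ux\|^2-((1+\theta)^2-1)\|x-p\|^2.$$

Sum this over the terms of $L_N$. The standard estimate

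$$\|x-Tx\|\le\|x-T^{N+1}x\|+(1+\theta_1)\|x-T^Nx\|$$

gives $\|x-Tx\|^2\le c_0(\|x-T^Nx\|^2+\|x-T^{N+1}x\|^2)$. The terms of (5) with $i>N$ total at most $2^{-N}\|x-p\|^2$. These facts yield (7). □

## 3. Main Results

We allow $m\ge1$ middle levels. The triple hierarchical problem is the case $m=1$.

**Problem 1.** Assume the following.

- (C1) $T:C\to C$ satisfies (1).
- (C2) Each $S_i:C\to C$ is a continuous pseudocontraction.
- (C3) $B_1,B_2$ are $\alpha$- and $\beta$-inverse-strongly monotone, with $\mu_1\in(0,2\alpha]$ and $\mu_2\in(0,2\beta]$.
- (C4) $A_1,\dots,A_{m+1}:C\to H$ are continuous and monotone, and $A_{m+1}$ is $\eta$-strongly monotone.
- (C5) The sets $K_0=\Omega$ and $K_j=\mathrm{VI}(K_{j-1},A_j)$, $1\le j\le m$, are nonempty.

Find the unique point $x^*$ of $\mathrm{VI}(K_m,A_{m+1})$.

We put $K_{-1}=C$ and call the passage from $K_{j-1}$ to $K_j$ *level $j$*, for $0\le j\le m$.

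Choose positive tolerances $\varepsilon_l\downarrow0$, indexed by *scales* $l\ge1$. For each level choose positive nondecreasing weights $\lambda_{j,l}\to\infty$. Let $N_l$ be the least positive integer with

$$\lambda_{0,l}\vartheta_{N_l}\le\eta/2.\tag{8}$$

For $-1\le j\le m$, let $\mathcal I_j$ consist of the integer tuples $\kappa=(k_{j+1},\dots,k_m)$ with $k_{j+1}\ge\dots\ge k_m\ge1$. Write $|\kappa|$ for the first entry. The set $\mathcal I_m$ contains only the empty tuple $\varnothing$, and we put $|\varnothing|=1$.

Starting from $M_\varnothing=A_{m+1}$, define for $\kappa\in\mathcal I_j$ and $l\ge|\kappa|$

$$M_{(l,\kappa)}=\begin{cases}M_\kappa+\lambda_{j,l}A_j,&1\le j\le m,\\ M_\kappa+\lambda_{0,l}L_{N_l},&j=0.\end{cases}\tag{9}$$

For $\kappa\in\mathcal I_j$ with $j\ge0$, the operator $M_\kappa$ is $\eta$-strongly monotone. For $j=-1$ it is $\eta/2$-strongly monotone, by (6) and (8). Let $z_j(\kappa)$ be the unique point of $\mathrm{VI}(K_j,M_\kappa)$. In particular, $z_m(\varnothing)=x^*$.

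**Definition 1.** The *defect* of level $j$ at scale $l$ is

$$\Delta_j(l)=\max\{\|z_{j-1}(l,\kappa)-z_j(\kappa)\|:\kappa\in\mathcal I_j,\ |\kappa|\le l\}.$$

Level $j$ is *degenerate at scale $l$* if $\Delta_j(l)>\varepsilon_l$.

Thus $\Delta_j(l)$ is the error made by replacing level $j$ alone with a penalty. It depends only on the data and the weights, and Corollary 1 controls it by an error bound. The algorithm uses only the points $z_{-1}(\kappa)$, which solve strongly monotone problems over $C$.

**Algorithm 1: Balanced implicit method.**

*Step 0.* Choose the parameters above and set $n=1$.

*Step 1.* For each $\kappa\in\mathcal I_{-1}$ with $|\kappa|\le n$, find $y^n_{-1}(\kappa)\in C$ within distance $1/n$ of the solution $z_{-1}(\kappa)$ of

$$z=P_C(z-M_\kappa z).$$

*Step 2.* For $j=0,\dots,m$ in turn, do the following. For $l\le n$, put $\sigma_0^n(l)=0$ and, if $j\ge1$,

$$\sigma_j^n(l)=\min\Big\{1,\Big(\varepsilon_l^{-1}\max_{0\le i<j}D_i^n(l)-1\Big)_+\Big\}.\tag{10}$$

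For each $\kappa\in\mathcal I_j$ with $|\kappa|\le n$, start from $w^n_{n+1}=y^n_{j-1}(n,\kappa)$ and perform the Mann steps

$$w^n_l=(1-\sigma_j^n(l))\,w^n_{l+1}+\sigma_j^n(l)\,P_{\mathbb B(y^n_{j-1}(l,\kappa),\,\varepsilon_l)}w^n_{l+1},\qquad l=n,n-1,\dots,|\kappa|.\tag{11}$$

Set $y_j^n(\kappa)=w^n_{|\kappa|}$. Then record, for $l\le n$,

$$D_j^n(l)=\max\{\|y^n_{j-1}(l,\kappa)-y^n_j(\kappa)\|:\kappa\in\mathcal I_j,\ |\kappa|\le l\}.\tag{12}$$

*Step 3.* Output $x_n=y^n_m(\varnothing)$, increase $n$ by one, and return to Step 1.

Step 1 involves $\binom{n+m}{m+1}$ equations and finitely many $S_i$. If the $A_j$ are Lipschitz, then $P_C(I-\tau M_\kappa)$ is a contraction for small $\tau>0$, so finitely many of its iterations give the required accuracy.

**Theorem 1.** *Under (C1)–(C5), the sequence generated by Algorithm 1 has the following properties.*

*(a) It converges strongly to a point $\bar x\in\Omega$.*

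*(b) The residuals $\|x_n-Tx_n\|$, $\|x_n-Gx_n\|$ and, for each $i$, $\|x_n-S_ix_n\|$ tend to zero.*

*(c) If at each scale at most one of the levels $0,\dots,m$ is degenerate, then $\bar x=x^*$.*

*(d) If $m=1$, then, with $\sup\emptyset=0$,*

$$\|\bar x-x^*\|\le\sup\{\Delta_1(l):\text{both levels are degenerate at scale }l\}.$$

**Proof.** The first two steps establish

$$\lim_{l\to\infty}z_{j-1}(l,\kappa)=z_j(\kappa)\qquad(0\le j\le m,\ \kappa\in\mathcal I_j).\tag{13}$$

In them we write $M=M_\kappa$, $p=z_j(\kappa)$, $p_l=z_{j-1}(l,\kappa)$ and $\lambda=\lambda_{j,l}$.

**Step 1.** We prove (13) for $j=0$. Since $p\in C$, we have $\langle Mp_l+\lambda L_{N_l}p_l,p_l-p\rangle\le0$. Strong monotonicity, (7) and (8) give

$$\eta\|p_l-p\|^2+\frac{\lambda}{c_0}\rho_0(p_l)\le2\langle Mp,p-p_l\rangle.\tag{14}$$

Hence $\{p_l\}$ is bounded and $\rho_0(p_l)\to0$. Its weak cluster points lie in $\Omega$. As $p\in\mathrm{VI}(\Omega,M)$, the right-hand side of (14) has nonpositive upper limit. Therefore $p_l\to p$.

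**Step 2.** We prove (13) for $j\ge1$, following [10]. Since $p\in K_j$ and $p_l\in K_{j-1}$,

$$\langle A_jp_l,p_l-p\rangle\ge\langle A_jp,p_l-p\rangle\ge0.$$

The inequality defining $p_l$ then gives $\langle Mp_l,p_l-p\rangle\le0$, so

$$\eta\|p_l-p\|^2\le\langle Mp,p-p_l\rangle.\tag{15}$$

Thus $\{p_l\}$ is bounded. By Lemma 1, $\langle\lambda^{-1}My+A_jy,y-p_l\rangle\ge0$ for every $y\in K_{j-1}$. Passing to the limit and using Lemma 1 again, we find that every weak cluster point lies in $K_j$. Now (15) yields $p_l\to p$.

**Step 3.** We show by induction on $j\ge0$ that $\bar y_j(\kappa)=\lim_ny_j^n(\kappa)$ exists and lies in $\Omega$ for every $\kappa\in\mathcal I_j$.

Put $\bar y_{-1}=z_{-1}$. Since $y_0^n(\kappa)=y^n_{-1}(n,\kappa)$, relation (13) gives $\bar y_0=z_0$.

Let $j\ge1$ and fix $\kappa\in\mathcal I_j$. For $0\le i<j$ and fixed $l$, the maximum in (12) is over a fixed finite set. By induction,

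$$D_i^n(l)\to\bar D_i(l):=\max_{\kappa'\in\mathcal I_i,\ |\kappa'|\le l}\|\bar y_{i-1}(l,\kappa')-\bar y_i(\kappa')\|.$$

Hence $\sigma_j^n(l)$ has a limit $\sigma(l)$.

Write (11) as $w_l^n=\Phi_l^nw^n_{l+1}$. The mappings $\Phi_l^n$ are nonexpansive and converge pointwise to

$$\Phi_l=(1-\sigma(l))I+\sigma(l)P_{\mathbb B(u_l,\varepsilon_l)},\qquad u_l=\bar y_{j-1}(l,\kappa)\in\Omega.$$

Each of these mappings moves a point along the segment joining it to the centre of the corresponding ball. In particular, $\Phi_l(\Omega)\subset\Omega$.

Put $\Psi_l=\Phi_{|\kappa|}\circ\dots\circ\Phi_{l-1}$. Nonexpansiveness and pointwise convergence give, for fixed $l>|\kappa|$ and $v\in H$,

$$\limsup_n\|y_j^n(\kappa)-\Psi_lv\|\le\limsup_n\|w_l^n-v\|.\tag{16}$$

Consider the set

$$\Lambda=\{l>|\kappa|:\max_{0\le i<j}\bar D_i(l)>2\varepsilon_l\}.$$

*Case 1: $\Lambda$ is infinite.* For $l\in\Lambda$, we have $\sigma_j^n(l)=1$ for all large $n$. With $v_l=u_l$, it follows that $\limsup_n\|w_l^n-v_l\|\le\varepsilon_l$.

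*Case 2: $\Lambda$ is finite.* Then $\bar D_i(l)\to0$ for $0\le i<j$, so $\bar y_i(\kappa')=\lim_l\bar y_{i-1}(l,\kappa')$ for every $\kappa'\in\mathcal I_i$. By (13), we obtain successively $\bar y_i=z_i$ for all $i<j$. Consequently $\Delta_i(l)\le2\varepsilon_l$ for $0\le i<j$ and all large $l$.

By (11), applied at levels $j,j-1,\dots,0$, the point $w_l^n$ is a convex combination of points

$$y^n_{-1}(k_0,\dots,k_j,\kappa),\qquad n\ge k_0\ge\dots\ge k_j\ge l.$$

For large $l$, deleting the indices $k_0,\dots,k_{j-1}$ one at a time gives

$$\|z_{-1}(k_0,\dots,k_j,\kappa)-z_{j-1}(k_j,\kappa)\|\le\sum_{i=0}^{j-1}\Delta_i(k_i)\le2j\varepsilon_l.$$

With $v_l=z_j(\kappa)$, we conclude that

$$\limsup_n\|w_l^n-v_l\|\le2j\varepsilon_l+\sup_{k\ge l}\|z_{j-1}(k,\kappa)-z_j(\kappa)\|.$$

The right-hand side tends to zero by (13).

In both cases we have points $v_l\in\Omega$ for which the right-hand side of (16) tends to zero along an infinite set of scales. Hence $\{y_j^n(\kappa)\}_n$ is Cauchy and, along that set,

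$$\bar y_j(\kappa)=\lim_l\Psi_lv_l\in\Omega.\tag{17}$$

Taking $j=m$ proves (a). Each $x_n$ is a convex combination of points of $C$, so (b) follows by continuity.

**Step 4.** We show that $\bar y_j=z_j$ if at each scale at most one of the levels $0,\dots,j$ is degenerate.

This is known for $j=0$. Let $j\ge1$. By induction, $\bar y_i=z_i$ and $\bar D_i=\Delta_i$ for $0\le i<j$. Fix $\kappa$ and retain the notation of Step 3.

If $\sigma(l)=0$, then $\Phi_l=I$. If $\sigma(l)>0$, then (10) shows that some level below $j$ is degenerate at scale $l$. Level $j$ is then nondegenerate at that scale, so

$$\|u_l-z_j(\kappa)\|\le\Delta_j(l)\le\varepsilon_l.$$

In either event $\Phi_l$ fixes $z_j(\kappa)$. Moreover, $v_l\to z_j(\kappa)$ in both cases of Step 3. Therefore

$$\|\Psi_lv_l-z_j(\kappa)\|\le\|v_l-z_j(\kappa)\|\to0,$$

and (17) completes the induction. This proves (c).

**Step 5.** We prove (d). For $j=m=1$, we always have $\bar D_0=\Delta_0$, $u_l=z_0(l)$ and $v_l\to x^*$. Unless both levels are degenerate at scale $l$, the mapping $\Phi_l$ fixes $x^*$ and so does not increase distances to it. At the remaining scales, $\Phi_lw\in[w,u_l]$ gives

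$$\|\Phi_lw-x^*\|\le\max\{\|w-x^*\|,\Delta_1(l)\}.$$

Apply these bounds to the factors of $\Psi_l$ and use (17). □

We next derive the hypothesis of (c) from error bounds. For $j\ge1$, let

$$\rho_j(x)=\sup_{y\in K_{j-1}}\langle A_jx,x-y\rangle\qquad(x\in K_{j-1})$$

be the usual gap function. If $A_j$ is the gradient of a convex function $h$, then $\rho_j(x)\ge h(x)-\min_{K_{j-1}}h$.

**Corollary 1.** *Assume (C1)–(C5), $\operatorname{diam}C\le R$, and $\|A_jx\|\le a$ on $C$ for all $j$, where $a,R>0$. Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\psi(0)=0$ and $\psi(t)>0$ for $t>0$. Choose the weights successively for $j=m,\dots,0$ so that*

$$\lambda_{j,l}>\frac{2c_0R\,b_{j,l}}{\psi(t_{j,l})},\qquad\text{where }\ b_{j,l}=a\Big(1+\sum_{i=j+1}^m\lambda_{i,l}\Big),\quad t_{j,l}=\frac{\eta\varepsilon_l^2}{2b_{j,l}}.\tag{18}$$

*Suppose that for each $l$ the implication*

$$x\in K_{j-1},\quad d(x,K_j)\ge t_{j,l}\quad\Longrightarrow\quad\rho_j(x)\ge\psi(t_{j,l})\tag{19}$$

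*holds for all $j\in\{0,\dots,m\}$ with at most one exception, which may depend on $l$. Then $x_n\to x^*$ strongly.*

*In particular, for $m=1$ either one of the following conditions suffices:*

$$\rho_0(x)\ge\psi(d(x,\Omega))\ \text{ on }C,\qquad\text{or}\qquad\rho_1(x)\ge\psi\big(d(x,\mathrm{VI}(\Omega,A_1))\big)\ \text{ on }\Omega.$$

**Proof.** We show that (19) implies $\Delta_j(l)\le\varepsilon_l$. Take $\kappa\in\mathcal I_j$ with $|\kappa|\le l$, and use the notation of Steps 1 and 2. Then $\|Mx\|\le b_{j,l}$ on $C$.

For $j=0$, inequality (14) gives $\rho_0(p_l)\le2c_0Rb_{0,l}/\lambda$. For $j\ge1$, the inequality defining $p_l$ gives $\rho_j(p_l)\le Rb_{j,l}/\lambda$. By (18) and (19), $d(p_l,K_j)<t_{j,l}$.

Since $\langle Mp,p-P_{K_j}p_l\rangle\le0$, inequalities (14) and (15) now yield

$$\eta\|p_l-p\|^2\le2b_{j,l}\,d(p_l,K_j)\le\eta\varepsilon_l^2.$$

Theorem 1(c) applies. □

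**Remark 1.** A known ball $\mathbb B$ containing $x^*$ in its interior can replace the boundedness of $C$. Indeed,

$$\mathrm{VI}(K_{j-1}\cap\mathbb B,A_j)=K_j\cap\mathbb B.$$

One inclusion is clear. If $y$ belongs to the left-hand side, so does the segment $[x^*,y)$, by convexity. Its points are interior to $\mathbb B$ and hence lie in $K_j$. Closedness gives $y\in K_j$. One may therefore intersect all the sets $K_{-1},\dots,K_m$ with $\mathbb B$, in the algorithm and in the proofs.

**Remark 2.** If levels $0,\dots,m-1$ are nondegenerate at all large scales, then $\|z_{-1}(n,\dots,n)-z_{m-1}(n)\|\le m\varepsilon_n$ for large $n$. The diagonal sequence then already converges to $x^*$. This is the mechanism behind the results discussed in the Introduction, and it tolerates unknown constants in Hölder error bounds. Theorem 2(c) shows that unknown constants cannot be tolerated once the lowest level is unrestricted.

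The next corollary needs neither boundedness nor an error bound.

**Corollary 2.** *Let $m=1$, and suppose that the data and some run of the Ceng–Yuan scheme satisfy the hypotheses of [1, Theorem 1(c)]. Then $x^*\in\mathrm{VI}(\mathrm{Fix}(T),A_2)$ and $\Delta_1\equiv0$. Hence Algorithm 1 converges strongly to $x^*$ for every choice of its weights and tolerances.*

**Proof.** In the notation of (4), those hypotheses give $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$\theta_n+\beta_n+\|\xi_n-\zeta_n\|=o(\alpha_n).$$

By the cited theorem, $\xi_n\to x^*$. Thus $T^n\zeta_n\to x^*$. For any $p\in\mathrm{Fix}(T)$, formula (4) yields

$$\begin{aligned}\|\xi_{n+1}-p\|^2&\le\|T^n\zeta_n-\alpha_n\mu A_2T^n\zeta_n-p\|^2+O(\beta_n)\\&\le\|\xi_n-p\|^2-2\mu\alpha_n\langle A_2x^*,x^*-p\rangle+o(\alpha_n).\end{aligned}$$

Since $\sum\alpha_n=\infty$, we must have $\langle A_2x^*,x^*-p\rangle\le0$.

So $x^*$ solves both $\mathrm{VI}(\Omega,A_1)$ and $\mathrm{VI}(\Omega,A_2)$. It follows that $z_0(l)=x^*$ for every $l$. □

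The following example shows that the corrections (11) cannot be replaced by a better choice of diagonal weights.

**Example 1.** Let $m=1$, $C=[0,1]^3$, $T=I$ and $B_1=B_2=0$. Given $1\ge\tau_i\downarrow0$, let $S_i$ be the projection onto

$$\Omega_i=\{(s,t,w)\in C:t\le\tau_is\}.$$

Take $A_1(s,t,w)=(0,-1,w)$ and $A_2x=x-(0,0,1)$. Within $C$, we have $\Omega=\{t=0\}$ and $K_1=\{t=w=0\}$. Also $x^*=0$, and $\rho_1(x)=d(x,K_1)^2$ on $\Omega$.

By Corollary 1, one choice of weights makes Algorithm 1 converge to $x^*$ for every $\{\tau_i\}$. The theorem of [1] does not apply, since $x^*\notin\mathrm{VI}(\Omega,A_2)$.

Now prescribe any numbers $\lambda_n,\nu_n\ge0$ and positive integers $N'_n$, and let $q_n$ solve $\mathrm{VI}(C,A_2+\lambda_nA_1+\nu_nL_{N'_n})$. Its third coordinate is $1/(1+\lambda_n)$, so $q_n\to0$ requires $\lambda_n\to\infty$. In that case choose $\tau_i\downarrow0$ so slowly that $\lambda_n\tau_{N'_n}\ge1$ for large $n$.

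Suppose that $q_n\to0$. For large $n$, the vector $d_n=(1,\tau_{N'_n},0)$ is a feasible direction for $C$ at $q_n$, and for $\Omega_i$ at $S_iq_n$ whenever $i\le N'_n$. Since $I-J_i=(I-S_i)/2$, we get $\langle L_{N'_n}q_n,d_n\rangle\le0$. Hence

$$0\le\langle A_2q_n,d_n\rangle-\lambda_n\tau_{N'_n}\le o(1)-1,$$

which is impossible. Every prescribed diagonal sequence therefore fails on some member of this family.

We now show that one exceptional level is optimal, using the language of towers of algorithms [15]. A *rule* is a deterministic procedure that returns a point after inspecting finitely many of the $S_i$, possibly chosen adaptively. It has complete knowledge of those mappings and of all the other data. A *tower of height $h$* for a class of instances is a family of rules $\Gamma_{n_1,\dots,n_h}$ such that

$$x^*=\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_1,\dots,n_h}$$

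on every instance, with all intermediate limits existing. Height one means an ordinary convergent method.

**Theorem 2.** *Fix the weights and tolerances. Let $E\subset\{0,\dots,m\}$ have $r\ge1$ elements, and let $\mathcal P_E$ consist of the instances of Problem 1 in which every level outside $E$ is nondegenerate at every scale.*

*(a) The class $\mathcal P_E$ has a tower of height $r$.*

*(b) If $0\in E$ and $r\ge2$, it has no tower of height $r-1$. This holds even for $C=[0,1]^r$, $T=G=A_{m+1}=I$, constant operators $A_1,\dots,A_m$, and projections $S_i$.*

*(c) For $m=1$, there is no tower of height one for the instances on $[0,1]^2$ that satisfy $\rho_1\ge\gamma\,d(\cdot,K_1)$ on $\Omega$ with some unspecified $\gamma>0$.*

**Proof.** (a) Split the levels into $r$ consecutive blocks, each containing one element of $E$. For a block $\{j_1,\dots,j_2\}$, run Step 2 of the algorithm on those levels only. Use the input $y^n_{j_1-1}=z_{j_1-1}$, put $\sigma^n_{j_1}=0$, and restrict the maximum in (10) to $j_1\le i<j$.

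The convergence arguments in Steps 3 and 4 of the preceding proof use only (13) and the bound on the number of degenerate levels. They give $y^n_{j_2}(\kappa)\to z_{j_2}(\kappa)$. Each $y^n_{j_2}(\kappa)$ is a continuous function of finitely many values of $z_{j_1-1}$. Substituting the blocks into one another gives $r$ successive limits.

(b) Let $X=\{0,1\}^{\mathbb N}$. Say that a map from $X$ into a set has *rank $0$* if it is locally constant. It has *rank $s+1$* if there is a sequence of maps of rank $s$ into the same set that eventually agrees with it at each point. These are the discrete Baire classes. By induction, a function of finitely many maps of rank $s$ has rank $s$, and so does the indicator of a $\mathbf\Sigma^0_s$ or $\mathbf\Pi^0_s$ set for $s\ge1$.

Let $\mathcal C_d$ be the family of nonempty compact convex subsets of $[0,1]^d$. A map $Q:X\to\mathcal C_d$ has *type $s$* if $Q=\bigcap_{n\ge0}Q_n$ pointwise, where each $Q_n:X\to\mathcal C_d$ has rank $s$. The following construction is in the spirit of jump inversion in computability theory.

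*Claim.* If $Q:X\to\mathcal C_d$ has type $s+1$, there are $\widetilde Q:X\to\mathcal C_{d+1}$ of type $s$ and $v:X\to[0,1]$ such that the last coordinate attains its minimum over $\widetilde Q(\omega)$ exactly on $Q(\omega)\times\{v(\omega)\}$.

To prove this, choose maps $Q_{n,i}$, $i\ge0$, of rank $s$ that eventually agree with $Q_n$ at each point. We suppress $\omega$. For given $n,i$, let $0=t_0<\dots<t_q\le i$ list $0$ and the times $t\in\{1,\dots,i\}$ at which $Q_{n,t}\ne Q_{n,t-1}$. On $[0,1]^d$, define

$$g_{n,i}(x)=\sum_{k<q}2^{-t_k}+2^{-t_q}d_\infty(x,Q_{n,i}),$$

where $d_\infty\le1$ is distance in the maximum norm.

These functions are continuous and convex, with values in $[0,2]$. They are nondecreasing in $i$, because at a change the old distance term is replaced by its upper bound $2^{-t_q}$. For large $i$ they equal $c_n+\gamma_nd_\infty(\cdot,Q_n)$, for some $c_n\ge0$ and $\gamma_n>0$. Consequently,

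$$g_i:=\sum_{n\le i}2^{-n-2}g_{n,i}\ \uparrow\ g:=v+\sum_{n\ge0}2^{-n-2}\gamma_nd_\infty(\cdot,Q_n)\le1,$$

where $v=\sum_n2^{-n-2}c_n$. The minimizers of $g$ are exactly the points of $Q$.

Let $\widetilde Q$ be the epigraph of $g$ within $[0,1]^{d+1}$. It is the intersection of the corresponding epigraphs of the $g_i$. Each of those is a function of finitely many $Q_{n,t}$ and so has rank $s$. The claim follows.

By the Borel hierarchy theorem [16, Theorem 22.4], there is a set $Y\subset X$ in $\mathbf\Sigma^0_r\setminus\mathbf\Pi^0_r$. Write $Y=\bigcup_nY_n$ with $Y_n\in\mathbf\Pi^0_{r-1}$. Then

$$[\mathbf 1_Y(\omega),1]=\bigcap_n[\mathbf 1_{Y_n}(\omega),1]$$

has type $r-1$. Applying the claim $r-1$ times gives sets $\Omega(\omega)=\bigcap_i\Omega_i(\omega)\subset[0,1]^r$, with each $\Omega_i$ locally constant in $\omega$.

Put $S_i=P_{\Omega_i(\omega)}$, $T=A_{m+1}=I$ and $B_1=B_2=0$. To the positive elements of $E$, in increasing order, assign the constant coordinate vectors $e_r,\dots,e_2$ as operators $A_j$. For the other middle levels put $A_j=0$, so their defects vanish.

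These instances belong to $\mathcal P_E$. By the claim, $K_m$ is the product of $[\mathbf 1_Y(\omega),1]$ with a point. Hence the first coordinate of $x^*$ is $\mathbf 1_Y(\omega)$.

Every rule is locally constant in $\omega$, since the finitely many mappings it inspects are unchanged near $\omega$. A tower of height $r-1$ would thus put $\mathbf 1_Y$ in Baire class $r-1$. Such a function is $\mathbf\Sigma^0_r$-measurable [16, Section 24]. This would give $Y\in\mathbf\Pi^0_r$, a contradiction.

(c) Use the same construction with $m=1$ and $r=2$. Each $Q_{n,i}$ may be taken to be $[0,1]$ or $\{1\}$, so $g(s)=v+\tau(1-s)$ for some $\tau\ge0$. On its epigraph, $\rho_1(s,t)=t-v$. The distance to $K_1$ equals $\rho_1$ if $\tau=0$, and is at most $(1+1/\tau)\rho_1$ otherwise. Thus all the instances used in (b) have the stated property. □

Take the weights (18) with $\psi(t)=t^2$. The instances constructed in (c) then satisfy (19) at level 1 for all large $l$. Hence no method of the kind considered here can weaken "each scale" in Theorem 1(c) to "all but finitely many scales".

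## 4. Applications to Generalized Mixed Equilibria

For $i\ge0$, let $\varphi_i:C\to\mathbb R$ be convex and lower semicontinuous, and let $F_i:C\to H$ be $\eta_i$-inverse-strongly monotone. Let $\Theta_i:C\times C\to\mathbb R$ satisfy, for all $x,y,u\in C$:

- (A1) $\Theta_i(x,x)=0$;
- (A2) $\Theta_i(x,y)+\Theta_i(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta_i(x+t(u-x),y)\le\Theta_i(x,y)$;
- (A4) $\Theta_i(x,\cdot)$ is convex and lower semicontinuous.

Put $\widehat\Theta_i(x,y)=\Theta_i(x,y)+\varphi_i(y)-\varphi_i(x)$ and

$$\mathrm{GMEP}_i=\{x\in C:\widehat\Theta_i(x,y)+\langle F_ix,y-x\rangle\ge0\text{ for all }y\in C\}.$$

The bifunction $\widehat\Theta_i$ also satisfies (A1)–(A4).

**Lemma 5** ([17]). *For each $x\in H$, there is a unique $u=R_ix\in C$ such that*

$$\eta_i\widehat\Theta_i(u,y)+\langle u-x,y-u\rangle\ge0\qquad(y\in C).$$

*The mapping $R_i$ is firmly nonexpansive.*

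**Theorem 3.** *Assume (C1)–(C5) with $K_0=\Omega\cap\bigcap_i\mathrm{GMEP}_i$. Put $U_i=R_i(I-\eta_iF_i)$, and use the list $S_0,U_0,S_1,U_1,\dots$ in place of $\{S_i\}$ in (5) and in Algorithm 1. Then Theorem 1 and Corollary 1 hold for this hierarchy.*

*In particular, under the boundedness assumptions of Corollary 1 and with the weights (18), $x_n\to x^*$ strongly whenever*

$$\rho_j(x)\ge\psi(d(x,K_j))\qquad(x\in K_{j-1},\ 1\le j\le m).$$

*No error bound is required for the equilibrium problems, the fixed point problems, or their intersection.*

**Proof.** Inverse-strong monotonicity makes $I-\eta_iF_i$ nonexpansive. By Lemma 5, $U_i$ is a nonexpansive self-mapping of $C$, and hence a continuous pseudocontraction. The inequality defining $R_i$ shows that $U_ix=x$ exactly when $x\in\mathrm{GMEP}_i$. The enlarged list therefore satisfies (C2) and defines the stated set $K_0$. For the last assertion, apply Corollary 1 with level 0 as the exception. □
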